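# A Size Law for Error Amplification in Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Under misspecification, minimizing the log-loss over a class $\Pi$ of length-$H$ sequence models can inflate the best-in-class squared Hellinger error by a factor of order $H$ (Rohatgi et al., 2025). The known remedies change the training procedure. We ask how much can be gained by keeping the loss and training a *larger model*, of any architecture. Suppose the trained class may have $s$ times the description length of $\Pi$. For every fixed $s\ge1$, the optimal approximation ratio is $\widetilde\Theta(H^{1/\lfloor s\rfloor})$.

This follows from two results. **(1)** Ordinary next-token prediction over a cascade of $k$ models from $\Pi$ has ratio $\widetilde O(k^2H^{1/k})$. **(2)** There is a class of binary autoregressive linear models for which *every* architecture of at most $(1-\gamma)(k+1)$ times the size has ratio $\Omega(\gamma^8H^{1/k})$. In the worst case, a model $1.99$ times larger still amplifies error linearly, while a model twice as large achieves $\widetilde O(\sqrt H)$. A constant ratio requires a model $\Omega(\log H)$ times larger. The lower bound is unconditional and persists with unlimited data.

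## 1 Introduction

Next-token prediction is reliable when the model class contains the data distribution: its sequence-level error does not grow with the horizon $H$ (Foster et al., 2024). Rohatgi et al. (2025) showed that this fails when the class is slightly wrong. A rare sequence can contribute order $H$ to the log-loss, so the learner may give up accuracy on typical sequences in order to fit it.

A common response to limited capacity is to enlarge the model and leave the objective alone. This paper determines how far that response can go.

### 1.1 Error Amplification under the Log-Loss

Given sequences from an expert $\pi^\star$ and a benchmark class $\Pi$, the goal is to find a model $\hat q$ with

$$
D_{\mathsf H}^2(\mathbb P^{\hat q},\mathbb P^{\pi^\star})\le C_{\mathsf{apx}}\cdot\mathsf{OPT}+(\text{small additive error}),
\qquad
\mathsf{OPT}:=\min_{\pi\in\Pi}D_{\mathsf H}^2(\mathbb P^{\pi},\mathbb P^{\pi^\star}).
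\tag{1}
$$

When token probabilities are bounded below, log-loss minimization over $\Pi$ has $C_{\mathsf{apx}}=\Theta(H)$ in the worst case, whereas the min-max $\rho$-estimator has $C_{\mathsf{apx}}=O(1)$ (Rohatgi et al., 2025). For binary autoregressive linear models, Jiang et al. (2026) obtain $O(\sqrt H)$ in polynomial time by filtering gradients. They also show that this is optimal for efficient proper learners unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Both improvements abandon plain likelihood maximization. Yet the $\Omega(H)$ lower bounds of Rohatgi et al. for next-token prediction require the output to lie in $\Pi$. They leave open whether a better architecture would suffice.

### 1.2 Our Question: The Price of Robustness in Model Size

We keep the benchmark $\Pi$ and minimize the log-loss over another class $\mathcal Q$. This class may be designed with full knowledge of $\Pi$, but it is fixed before the expert is chosen. We measure size by description length, $\log|\mathcal Q|$.

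> *What is the best ratio in (1) that next-token prediction can achieve when $\log|\mathcal Q|\le s\log|\Pi|$?*

The obvious enlargement does poorly. Mixtures of $s$ models have ratio $\Omega(H/s)$ whenever $s\log(es)\le H/4$ (Proposition B.1).

### 1.3 Contributions

**A cascade of $k$ models achieves $\widetilde O(H^{1/k})$ (Section 3).** Each model in the cascade corrects the preceding ones until it exhausts a likelihood-ratio budget. The budgets decrease geometrically and carry a fixed random perturbation. Training is a single unweighted log-loss minimization and needs no expert densities.

**No architecture does better (Section 4).** We prove a matching lower bound for all classes $\mathcal Q$, with no assumption on their structure or densities. If likelihood maximization over $\mathcal Q$ beats $H^{1/k}$, then individual members of $\mathcal Q$ must store almost all of $k+1$ nearly independent members of $\Pi$.

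Together, these results show that the optimal exponent is a step function of the size (Corollary 4.2).

| Size factor $s$ | Optimal ratio for the log-loss |
|---|---|
| fixed, $1\le s<2$ | $\widetilde\Theta(H)$ |
| fixed, $2\le s<3$ | $\widetilde\Theta(\sqrt H)$ |
| fixed, $k\le s<k+1$ | $\widetilde\Theta(H^{1/k})$ |
| $\Theta(\log H/\log\log H)$ | $(\log H)^{\Theta(1)}$ |

Appendix A discusses related work. Appendices C and D contain the proofs.

## 2 Problem Setting: Next-Token Prediction over an Enlarged Class

**Basic notation.** Logarithms are natural, $t_+=\max\{t,0\}$, and $\log_+t=(\log t)_+$. The symbol $\lesssim$ hides universal constants. We write $D_{\mathsf H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$.

**Autoregressive models.** The context space $\mathcal X$ is countable and has distribution $\mu$. The token space $\mathcal A$ is finite, with $|\mathcal A|\ge2$. A policy $\pi$ has prefix probabilities $\pi(a_{1:h}\mid x)=\prod_{t\le h}\pi_t(a_t\mid x,a_{1:t-1})$. It induces the law $\mathbb P^\pi(o)=\mu(x)\pi(a_{1:H}\mid x)$ on trajectories $o=(x,a_{1:H})$.

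A class is *$W$-positive* if all its next-token probabilities are at least $1/W$. For example, autoregressive linear models with logits in $[-B,B]$ are $|\mathcal A|e^{2B}$-positive.

**Learners.** Let $\widehat{\mathbb E}$ denote the average over $n$ independent trajectories from $\mathbb P^{\pi^\star}$. The next-token log-loss is

$$
\widehat L(q)=\widehat{\mathbb E}\Big[-\sum_{h=1}^H\log q_h(a_h\mid x,a_{1:h-1})\Big].
$$

Our upper bound holds for every minimizer of $\widehat L$. The lower bound covers a wider family of learners.

**Definition 2.1.** A *log-loss learner over $\mathcal Q$* is any possibly randomized rule that returns $\hat q\in\mathcal Q$ with $\widehat L(\hat q)\le\inf_{q\in\mathcal Q}\widehat L(q)+1$.

The lower bound also covers infinite classes, through the following notion of size.

**Definition 2.2.** A subset $\mathcal C\subseteq\mathcal Q$ is a *cover* if every $q\in\mathcal Q$ has some $q'\in\mathcal C$ with $q(a_{1:H}\mid x)\le e\cdot q'(a_{1:H}\mid x)$ for all trajectories. We write $\mathcal N(\mathcal Q)$ for the smallest size of a cover. In particular, $\mathcal N(\mathcal Q)\le|\mathcal Q|$.

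## 3 A Cascade Architecture for the Log-Loss

**Theorem 3.1.** *Let $\Pi$ be finite and $W$-positive. Fix $k\in\mathbb N$ and $\zeta\in(0,e^{-2}]$, and set*

$$
w=\log(eW),\qquad
m=\Big\lceil\frac{W}{|\mathcal A|-1}\log\frac{100k\log(2|\Pi|)}{\zeta^2}\Big\rceil,\qquad
C=w\big(k^2H^{1/k}\log(1/\zeta)+m\big).
$$

*There is a class $\mathcal Q\supseteq\Pi$ with $|\mathcal Q|\le|\Pi|^k$ that has the following property. For every $\mu$, $\pi^\star$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every minimizer $\hat q$ of $\widehat L$ over $\mathcal Q$ satisfies*

$$
D_{\mathsf H}^2(\mathbb P^{\hat q},\mathbb P^{\pi^\star})
\lesssim C\Big(\mathsf{OPT}+\frac{\log(2/\delta)}n\Big)+\frac{k^2w\log(2|\Pi|)}n+kw\zeta .
$$

Taking $\zeta$ of order $1/n$ makes every additive term $\widetilde O(1/n)$. The term that is linear in $\log|\Pi|$ has no dependence on $H$.

**The architecture.** Given policies $\pi,q$ and a budget $T$, let $\mathsf{Switch}(\pi,q,T)$ be the policy that generates from $\pi$ until the first $h$ with

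$$
\pi(a_{1:h}\mid x)>e^{T}q(a_{1:h}\mid x),
$$

and uses the conditionals of $q$ afterwards. The *cascade* of $(\pi_1,\dots,\pi_k)\in\Pi^k$ is the policy $q_k$ defined by the sequence-level mixtures

$$
q_1=\pi_1,\qquad q_j=(1-\zeta)\,\mathsf{Switch}(\pi_j,q_{j-1},T_j)+\zeta\,q_{j-1}.
\tag{2}
$$

Set $\lambda=\log(1/\zeta)$ and $r=2H^{1/k}$. For $2\le j\le k$, the budgets are

$$
T_j=mw+S_j\big(\lambda-E_j(x,a_{1:m})\big)_+,\qquad S_j=1000k^2w\,r^{k-j+1}.
\tag{3}
$$

Here $E$ is a fixed table of nonnegative numbers, obtained from independent standard exponential draws. No switch can occur during the first $m$ tokens, so the table entry is available before it is needed.

The class $\mathcal Q$ consists of all cascades. They share the table, which is not trained and plays the role of a frozen feature map. Generating a token requires one evaluation of each $\pi_j$.

**Proof overview.** Consider $k=2$, and suppose an $\varepsilon$ fraction of the data are outliers. Through $\pi_1$, the outliers can change the average log-likelihood by about $\varepsilon H$. Through $\pi_2$, they can change it by only $\widetilde O(\varepsilon S_2)$. The second model can repair damage done by the first, provided it stays within its budget.

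A constant budget would not suffice. The first model could exceed it by one nat on a fraction $\varepsilon H$ of typical sequences, at a total cost of only $\varepsilon H$. With an exponentially perturbed budget, a sequence that exceeds the budget does so by about $S_2$ on average. Hence only a fraction $\varepsilon H/S_2$ can go unrepaired. Balancing the two errors gives $\sqrt H$.

For general $k$, we compare the trained cascade with the $k$ cascades obtained by replacing a suffix of its models with the best policy in $\Pi$. These comparisons show that the unrepaired mass accumulates additively across levels.

**Remark 3.2.** The $\Omega(H)$ barrier of Rohatgi et al. (2025, Theorem 4.7) concerns proper learners that fix one position at a time. A cascade is improper, and its positions are coupled. Its training objective is generally nonconvex, and we make no claim that it can be minimized efficiently.

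## 4 A Barrier for All Architectures

### 4.1 The Lower Bound

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. Let $H,k,N\in\mathbb N$ and $\gamma\in(0,1)$, and suppose that*

$$
1\le C\le c\,\gamma^8H^{1/k}.
$$

*Let $\mathcal A=\{\pm1\}$, and let $\mu$ be uniform on $[N]$. There is a $4$-positive class $\Pi$ with $\log|\Pi|=\Theta(NH)$ such that the following holds. For every class $\mathcal Q$ with*

$$
\log\mathcal N(\mathcal Q)\le(1-\gamma)(k+1)\log|\Pi|,
$$

*every $n\ge H^3\log|\Pi|$, and every log-loss learner over $\mathcal Q$, some expert $\pi^\star$ satisfies*

$$
\mathbb E\,D_{\mathsf H}^2(\mathbb P^{\hat q},\mathbb P^{\pi^\star})>C\cdot\mathsf{OPT}+\frac1H .
$$

**Implications.** The hard class consists of autoregressive linear models with logits in $[-1,1]$. The case $N=1$ needs no prompts. Since $N$ may be arbitrarily large, the required overhead is multiplicative: no additive allowance depending only on $H$ can replace it.

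The theorem covers smoothed models, ensembles, gated mixtures and neural networks of the stated size. The learner may choose among near-minimizers in any way, including with the $\rho$-estimator. On the same instance, the $\rho$-estimator over $\Pi$ itself has a constant ratio, so the extra size is a cost of the objective.

**Proof overview.** We turn a robust learner into a storage device. Trajectories are divided into $k+1$ groups whose probabilities increase geometrically, by a factor of about $H^{1/k}$. Rarer groups carry stronger signals, so that all groups matter equally to the log-loss.

At stage $j$, we write a new sign vector into group $j$. The earlier groups are rare enough to count as misspecification, so robustness forces the learner to fit the new vector. We also give the earlier groups extra weight, so likelihood maximization forces it to keep the old vectors.

There are two obstacles. First, the previous model might assign tiny probability to the new data, which would make it useless as a competitor. We therefore choose successive laws that form a martingale on the unwritten groups. Second, Hellinger accuracy allows infinite log-loss on a small set. We remove that set from the next expert and charge the removal to misspecification.

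After $k+1$ stages, one model predicts all the groups well. An entropy argument shows that it reveals almost all the sign vectors.

### 4.2 The Optimal Size–Amplification Tradeoff

For $H\ge2$ and $s\ge1$, let $C^\star(s,H)$ be the infimum of the $C\ge1$ with the following property. For every binary $4$-positive class with $\log|\Pi|\le H^{10}$, there are $\mathcal Q$ with $|\mathcal Q|\le|\Pi|^s$ and $n\ge H^3\log|\Pi|$ such that log-loss minimization over $\mathcal Q$ has expected error at most $C\cdot\mathsf{OPT}+1/H$, for all $\mu$ and $\pi^\star$. (The exponent $10$ is arbitrary.)

**Corollary 4.2.** *Let $k=\lfloor s\rfloor$. Then*

$$
\max\Big\{\Big(1-\frac{s}{k+1}\Big)^8H^{1/k},\ H^{1/(2s)}\Big\}
\ \lesssim\ C^\star(s,H)\ \lesssim\ k^2H^{1/k}\log(kH).
$$

*In particular, a polylogarithmic ratio is achievable if and only if $s=\Omega(\log H/\log\log H)$, and a constant ratio requires $s=\Omega(\log H)$.*

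**Proof.** For the upper bound, apply Theorem 3.1 with $\zeta$ a small multiple of $1/(kH)$, integrate over $\delta$, and take $n$ large.

For the lower bounds, apply Theorem 4.1 with $N=1$. First use the parameters $k$ and $\gamma=1-s/(k+1)$. Then use $\lfloor2s\rfloor$ and $\gamma=1/2$. If the range for $C$ is empty, use $C^\star\ge1$. The last sentence follows because $C^\star$ is nonincreasing in $s$. ∎

## 5 Conclusion

Architecture alone can reduce the error amplification of next-token prediction from linear to polylogarithmic, and every reduction in the exponent has an exact price in description length. Several questions remain.

- *Constant ratios.* Does a size factor $O(\log H)$ suffice for $C_{\mathsf{apx}}=O(1)$?
- *Parameter counts.* Our lower bound counts bits, or metric entropy. Is there an equally sharp law for the number of real parameters?
- *Other training rules.* Definition 2.1 does not cover large penalties or losses averaged over training-time randomness, as in dropout. Can these lower the price?

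---

# Part I: Additional Discussion and Results

## A Additional Related Work

**Misspecified sequence modeling.** The closest work is Rohatgi et al. (2025), whose formulation we adopt. Their analysis of the log-loss is the case $\mathcal Q=\Pi$ of our question. Their lower bound for improper learners is computational, conditional and subpolynomial in $H$. The lower bound of Jiang et al. (2026) is also computational, and covers proper learners and context-independent mixtures. Theorem 4.1 instead restricts the objective and the size, and allows any architecture and any running time. Xu et al. (2026) obtain a horizon-free ratio against a KL benchmark, which can exceed $\mathsf{OPT}$ by a factor growing with $H$.

**Robustness of maximum likelihood.** The failure of maximum likelihood under Hellinger misspecification motivated test-based estimators (Birgé, 2006; Baraud et al., 2017). On convex sets of densities, maximum likelihood is itself a $\rho$-estimator (Baraud and Birgé, 2018), so enlargement was known to help in principle. Li and Barron (1999) approximate convex hulls by finite mixtures. We know of no earlier lower bound on the size of every enlargement that makes maximum likelihood robust. Bubeck and Sellke (2021) prove that overparameterization is necessary for a different kind of robustness, namely Lipschitz interpolation of noisy data.

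**Techniques.** Clipping likelihood ratios goes back to Huber (1965). We use the shift stability of exponential noise as Kalai and Vempala (2005) do. Exponential-moment analysis of likelihoods is standard (Zhang, 2006), and the change of measure in Lemma C.2 appears in Jiang et al. (2026). The second half of Lemma D.3 follows the proof of Mrs. Gerber's lemma (Wyner and Ziv, 1973).

## B Mixtures Need Polynomially Many Components

**Proposition B.1.** *Let $s\in\mathbb N$ satisfy $s\log(es)\le H/4$. There are a binary $4$-positive class $\Pi$, a context distribution, and an expert with $\mathsf{OPT}\le6s/H$ such that every population log-loss minimizer over mixtures of $s$ members of $\Pi$ has squared Hellinger error $\Omega(1)$.*

**Proof.** Let $\varepsilon=3s/H\le3/4$. Context $0$ has probability $1-\varepsilon$, and contexts $1,\dots,s$ each have probability $\varepsilon/s$. Take $\Pi=\{\pi_0,\dots,\pi_s\}$, where $\pi_i$ is uniform outside context $i$. On context $i\ge1$, every token of $\pi_i$ independently equals $+1$ with probability $3/4$. On context $0$, the policy $\pi_0$ has this bias on the first token only.

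The expert follows $\pi_0$ on context $0$ and emits only $+1$ elsewhere. Hence $\mathsf{OPT}\le2\varepsilon$.

Measure expected log-likelihood relative to the uniform policy, and put $\beta=\log(3/2)$. The equal mixture of $\pi_1,\dots,\pi_s$ gains at least $\varepsilon(H\beta-\log s)$. A mixture that uses $\pi_0$ omits some other $\pi_i$, so it gains at most $\beta+\varepsilon(1-1/s)H\beta$. The difference is at least $2\beta-3/4>0$. Every minimizer therefore omits $\pi_0$ and is uniform on context $0$. ∎

# Part II: Proofs

## C Proof of Theorem 3.1 (Cascades)

We assume $m<H$ until the last paragraph of Section C.3.

### C.1 Step 1: Comparing Cascades

By induction, every $q_j$ is $W$-positive, since its conditionals are convex combinations of conditionals from $\Pi$. One token therefore multiplies the ratio $\pi_j/q_{j-1}$ by at most $W$. As $T_j\ge mw$, no switch is triggered by a prefix of length at most $m$, and (2) is well defined. The cascade of $(\pi,\dots,\pi)$ is $\pi$, so $\Pi\subseteq\mathcal Q$.

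On a sequence with no switch, $\mathsf{Switch}(\pi_j,q_{j-1},T_j)$ equals $\pi_j$, which is at most $e^{T_j}q_{j-1}$. On a sequence with a switch, its ratio to $q_{j-1}$ lies in $(e^{T_j},We^{T_j}]$. Hence, on every sequence,

$$
\zeta q_{j-1}\le q_j\le e^{T_j+w}q_{j-1},\qquad
q_j\ge(1-\zeta)\min\{\pi_j,e^{T_j}q_{j-1}\}.
\tag{4}
$$

Fix a tuple $(\pi_1,\dots,\pi_k)$ and a reference policy $\bar\pi\in\Pi$. Write $P=\mathbb P^{\bar\pi}$ and $Q=\mathbb P^{q_k}$. Define functions of the trajectory by

$$
v_0=-\infty,\qquad v_j=\log\frac{\bar\pi}{q_j}-\sum_{i>j}(T_i+w)\quad(1\le j\le k).
$$

Thus $v_j$ is the likelihood deficit after level $j$, less the most that later levels could repair. By (4),

$$
v_0\le v_1\le\dots\le v_k=\log(P/Q).
$$

Let $q^{(j)}$ be the cascade of $(\pi_1,\dots,\pi_{j-1},\bar\pi,\dots,\bar\pi)$, and put $X_j=\log(q_k/q^{(j)})$. We have $q^{(1)}=\bar\pi$. For $j\ge2$, iterating (4) gives

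$$
q^{(j)}\ge(1-\zeta)^k\min\{\bar\pi,e^{T_j+\dots+T_k}q_{j-1}\}.
$$

Consequently, for every $j\in[k]$,

$$
X_j\le-v_k+\big(v_{j-1}+(k-j+1)w\big)_++2k\zeta.
\tag{5}
$$

We also have the uniform bound $X_j\le L_j$, where

$$
L_1=Hw,\qquad L_j=(k-j+1)mw+3\lambda S_j\quad(j\ge2).
\tag{6}
$$

For $j=1$, this follows from positivity. For $j\ge2$, the first part of (4) gives $X_j\le\sum_{i\ge j}(T_i+w+\lambda)$. Now use $\sum_{i\ge j}S_i\le2S_j$ and $k(w+\lambda)\le\lambda S_j$.

### C.2 Step 2: Fixing the Budgets

Let $b=kw$. For $0\le j<k$, define the nested events $A_j=\{v_j>-b\}$ and their probabilities $\alpha_j=P(A_j)$. Note that $\alpha_0=0$. For $1\le j<k$, define

$$
G_j=\frac1{S_{j+1}}\int_0^{S_{j+1}}\mathbf 1\{v_{j-1}\le t<v_j\}\,dt.
$$

This function takes values in $[0,1]$ and vanishes outside $A_j$.

**Lemma C.1.** *There is a table $E$ such that, for every $\mu$, every tuple, every $\bar\pi\in\Pi$, and every $1\le j<k$,*

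$$
\alpha_j-\alpha_{j-1}\le e^2\,\mathbb E_PG_j+9\zeta.
$$

**Proof.** It suffices to choose the entries for each context $x$ so that the inequality holds conditionally on $x$. Draw these entries independently from the standard exponential distribution.

Fix a tuple, $\bar\pi$, $j$ and a sequence $a_{1:H}$. Write $S=S_{j+1}$, and condition on all entries except $Z=E_{j+1}(x,a_{1:m})$. Neither $q_{j-1}$ nor $q_j$ depends on $Z$. So each of $v_{j-1}$ and $v_j$ equals a constant, possibly $-\infty$, plus $S\min\{Z,\lambda\}$.

Let $f(t)=\Pr_Z(v_{j-1}\le t<v_j)$. Take $t\in[0,S]$ and put $\tau=(t+b)/S\le2$. If a value $z\le\lambda-2$ satisfies the event defining $f(-b)$, then $z+\tau$ satisfies the event defining $f(t)$. This shift multiplies the density by at least $e^{-2}$. Therefore

$$
f(t)\ge e^{-2}\big(f(-b)-\Pr(Z>\lambda-2)\big)=e^{-2}f(-b)-\zeta.
$$

Averaging over $t$ shows that $\psi:=\mathbf 1_{A_j\setminus A_{j-1}}-e^2G_j$ has mean at most $e^2\zeta$ over the table, on each fixed sequence.

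Now write

$$
\mathbb E_{\bar\pi}[\psi\mid x]=\sum_{u\in\mathcal A^m}\bar\pi(u\mid x)\,\psi_u,
\qquad \psi_u=\mathbb E_{\bar\pi}[\psi\mid x,a_{1:m}=u].
$$

Each $\psi_u$ depends only on the entries at $(x,u)$ and lies in $[-e^2,1]$. These variables are thus independent. Positivity gives

$$
\sum_u\bar\pi(u\mid x)^2\le\max_u\bar\pi(u\mid x)\le\Big(1-\frac{|\mathcal A|-1}W\Big)^m\le\frac{\zeta^2}{100k\log(2|\Pi|)}.
$$

By Hoeffding's inequality, $\mathbb E_{\bar\pi}[\psi\mid x]$ exceeds $(e^2+1)\zeta$ with probability at most $(2|\Pi|)^{-2k}$. There are at most $k|\Pi|^{k+1}<(2|\Pi|)^{2k}$ choices of the tuple, $\bar\pi$ and $j$. Some draw therefore works for all of them. ∎

Fix such a table. It does not depend on the expert.

### C.3 Putting Everything Together

Let $D=\mathbb P^{\pi^\star}$, and let $\bar\pi$ attain $\varepsilon:=\mathsf{OPT}$. Define the outlier set $B=\{D>4P\}$. On $B$, we have $(\sqrt D-\sqrt P)^2\ge\max\{P,D/4\}$. Hence

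$$
P(B)\le\varepsilon,\qquad D(B)\le4\varepsilon.
\tag{7}
$$

**Levels $j<k$.** Fix a tuple and write $S=S_{j+1}$. Outside $A_j$, (5) gives $X_j\le\log(Q/P)+2k\zeta$. On $A_j$, it gives

$$
X_j-2k\zeta\le b-\big(v_j-\max\{v_{j-1},-b\}\big)\le b-SG_j.
$$

It follows that

$$
\frac{X_j}S\le Y_j+\zeta+\frac{L_j}S\mathbf 1_B,
\qquad
Y_j:=\mathbf 1_{A_j\setminus B}\Big(\frac bS-G_j\Big)+\frac{\mathbf 1_{(A_j\cup B)^c}}S\log\frac QP.
\tag{8}
$$

To bound the exponential moment of $Y_j$, we use

$$
e^{b/S-G_j}\le1+\frac{2b}S-\frac{G_j}2,\qquad
(Q/P)^{1/S}\le1+\frac2S\big(\sqrt{Q/P}-1\big).
$$

We have $D(A_j\setminus B)\le4\alpha_j$. The pointwise bound $P\le2D+2(\sqrt P-\sqrt D)^2$ and (7) give $\mathbb E_D[G_j\mathbf 1_{B^c}]\ge\frac12\mathbb E_PG_j-5\varepsilon$. Combining these facts with Lemma C.2 below yields

$$
\mathbb E_De^{Y_j}-1\le\frac{10b}{S}\alpha_j-\frac14\mathbb E_PG_j+3\varepsilon.
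\tag{9}
$$

**Level $k$.** Let $A'=\{v_{k-1}>-w\}\subseteq A_{k-1}$. By (5) and (6),

$$
X_k\le2Y_k+w\mathbf 1_{A'\setminus B}+2k\zeta+L_k\mathbf 1_B,
\qquad Y_k:=\tfrac12\mathbf 1_{(A'\cup B)^c}\log\frac QP.
\tag{10}
$$

Lemma C.2 gives

$$
\mathbb E_De^{Y_k}-1\le-\tfrac14D_{\mathsf H}^2(Q,P)+10\varepsilon+\alpha_{k-1}.
\tag{11}
$$

**Concentration.** For any fixed function $Y$, Markov's inequality shows that, with probability at least $1-\delta'$,

$$
\widehat{\mathbb E}Y\le\mathbb E_De^Y-1+\frac{\log(1/\delta')}n.
$$

Set

$$
\Gamma=\frac{\log(2(k+1)|\Pi|^k/\delta)}n,\qquad \bar\varepsilon=\varepsilon+\frac{\log(2/\delta)}n.
$$

By a union bound, with probability at least $1-\delta$, all tuples and all $j\in[k]$ satisfy

$$
\widehat{\mathbb E}Y_j\le\mathbb E_De^{Y_j}-1+\Gamma,\qquad
\widehat{\mathbb E}\mathbf 1_{A'\setminus B}\le7\alpha_{k-1}+\Gamma,\qquad
\widehat{\mathbb E}\mathbf 1_B\le7\bar\varepsilon.
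$$

**Optimality.** On this event, take any tuple whose cascade minimizes the log-loss. Every $q^{(j)}$ lies in $\mathcal Q$, so $\widehat{\mathbb E}X_j\ge0$. For $j<k$, (8), (9) and Lemma C.1 then give

$$
\alpha_j-\alpha_{j-1}\le\frac{40e^2b}{S_{j+1}}\alpha_j+O\Big(\varepsilon+\Gamma+\zeta+\frac{L_j}{S_{j+1}}\bar\varepsilon\Big).
$$

The first term on the right is at most $\alpha_{k-1}/(2k)$. By (6) and $H\le r^k$, we have $L_j/S_{j+1}\le m/k+3\lambda r$. Summing over $j$ and rearranging,

$$
\alpha_{k-1}\lesssim k(\Gamma+\zeta)+(m+k\lambda r)\bar\varepsilon.
\tag{12}
$$

In the same way, (10) and (11) give

$$
D_{\mathsf H}^2(Q,P)\lesssim w(\alpha_{k-1}+\Gamma)+k\zeta+L_k\bar\varepsilon.
\tag{13}
$$

Since $L_k\lesssim w(m+k^2\lambda r)$, substituting (12) yields $D_{\mathsf H}^2(Q,P)\lesssim C\bar\varepsilon+kw(\Gamma+\zeta)$. The theorem follows from $D_{\mathsf H}^2(Q,D)\le2D_{\mathsf H}^2(Q,P)+2\varepsilon$.

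If $m\ge H$, take $\mathcal Q=\Pi$. The argument with a single level uses no table and gives (13) with $\alpha_0=0$ and $L_1=Hw\le mw$. This again implies the stated bound. ∎

### C.4 Supporting Lemma

**Lemma C.2.** *In the notation above, every event $A$ satisfies*

$$
\mathbb E_D\big[\mathbf 1_{(A\cup B)^c}(\sqrt{Q/P}-1)\big]\le-\tfrac14D_{\mathsf H}^2(Q,P)+10\varepsilon+P(A).
$$

**Proof.** Write $\Delta=D_{\mathsf H}(Q,P)$. The function $\sqrt{Q/P}-1$ has $P$-mean $-\Delta^2/2$ and is at least $-1$. By (7), its $P$-integral over $(A\cup B)^c$ is at most $-\Delta^2/2+P(A)+\varepsilon$.

Outside $B$, we have $|D-P|\le3\sqrt P\,|\sqrt D-\sqrt P|$. By Cauchy–Schwarz, changing the measure from $P$ to $D$ adds at most $3\Delta\sqrt\varepsilon\le\Delta^2/4+9\varepsilon$. ∎

## D Proof of Theorem 4.1 (Size Lower Bound)

### D.1 Construction and Definitions

**Parameters.** Take $c=10^{-12}$, and set

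$$
\eta=(\gamma/10)^2,\qquad g=\eta^{-2},\qquad d=\lfloor H/2\rfloor,\qquad K=k+1.
$$

The hypothesis on $C$ says that $H^{1/k}\ge10^4C/\eta^4$. Let $R$ be the largest power of two with $R^k\le d/(4g)$. Since $d\ge H/3$,

$$
R\ge\frac{\eta^2H^{1/k}}{24}\ge\frac{400C}{\eta^2},\qquad K\le R^k\le\frac{\eta^2d}4.
\tag{14}
$$

Put $p_i=R^{i-K}$ for $i\le k$, and $p_K=1-\sum_{i\le k}p_i\ge1/2$. Write $p_{<j}=\sum_{i<j}p_i$. For $j\ge2$, we have $p_{j-1}\le2p_j/R$ and $p_{<j}\le4p_j/R$. Define

$$
\Lambda_i=g/p_i\in[g,d/4],\qquad b_i=\sqrt{\Lambda_i/d}\le1/2.
$$

**The hard class.** Write a sequence as $a=(u,z)$, with $u\in\{\pm1\}^{H-d}$ and $z\in\{\pm1\}^d$. Partition the prefixes $u$ into $K$ groups containing fractions $p_1,\dots,p_K$ of them. This is possible because $R^k$ divides $2^{H-d}$. Let $\mathrm{grp}(o)$ denote the group of a trajectory.

For $j\in[K]$ and $\sigma\in\{\pm1\}^{N\times d}$, define $\pi_{j,\sigma}$ as follows. On context $x$, it draws $u$ uniformly. If $u$ lies in group $i$, it then draws independent signs $z_1,\dots,z_d$ with

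$$
\mathbb E z_h=\begin{cases}\eta^{i-j}b_i\,\sigma_{x,h},&i\ge j,\\0,&i<j.\end{cases}
$$

Let $\Pi$ consist of these $K2^{Nd}$ policies. It is $4$-positive.

These policies are autoregressive linear. Prefix tokens have zero features, and token $z_h$ in group $i$ has the feature $z_h\sum_{l\le i}\operatorname{artanh}(\eta^{i-l}b_i)\,e_{l,x,h}$. The parameter of $\pi_{j,\sigma}$ is $e_j\otimes\sigma$.

**The assumption to be refuted.** From now on, we identify policies with their trajectory laws. Suppose that, for every expert $D$, the learner's output $\widehat Q$ satisfies

$$
\mathbb E\,D_{\mathsf H}^2(\widehat Q,D)\le C\min_{P\in\Pi}D_{\mathsf H}^2(P,D)+1/H.
\tag{15}
$$

Fix a smallest cover $\mathcal C$ of $\mathcal Q$. The size assumption and (14) give $n\ge H^2\log|\mathcal C|$. We will show that $\mathcal C$ violates the size assumption.

**The sign vectors.** We run $K$ stages. Let $\mathcal F_j$ denote all randomness through stage $j$. Draw $\sigma^1$ uniformly. At stage $j\ge2$, obtain $\sigma^j$ by flipping each entry of $\sigma^{j-1}$ independently with probability $(1-\eta)/2$.

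Let $P_j$ be the law of $\pi_{j,\sigma^j}$. The probability $P_j(o)$ is multilinear in $\sigma^j$, and $\mathbb E[\sigma^j\mid\mathcal F_{j-1}]=\eta\sigma^{j-1}$. Therefore

$$
\mathbb E[P_j(o)\mid\mathcal F_{j-1}]=P_{j-1}(o)\qquad\text{whenever }\mathrm{grp}(o)\ge j.
\tag{16}
$$

The law we want the learner to store is $M(o):=P_{\mathrm{grp}(o)}(o)$. Its restriction to group $i$ is determined at stage $i$. We measure the deficit of a model $Q$ by

$$
\mathrm{def}(Q,o)=\min\Big\{\Lambda_{\mathrm{grp}(o)},\ \log_+\frac{M(o)}{Q(o)}\Big\},
\qquad
F_i(Q)=\sum_{o:\,\mathrm{grp}(o)=i}M(o)\,\mathrm{def}(Q,o).
$$

Each $F_i$ takes values in $[0,g]$.

**The experts.** At stage $j$, we run the learner on $n$ fresh samples from an expert $D_j$. Call its output $\widehat Q_j$, and let $Q_j$ be the first element of $\mathcal C$ with $\widehat Q_j\le eQ_j$.

Take $D_1=P_1$. For $j\ge2$, define the retained parts of the written and unwritten groups:

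$$
\begin{aligned}
O_j&=\{o:\mathrm{grp}(o)<j,\ \mathrm{def}(Q_{j-1},o)<\Lambda_{\mathrm{grp}(o)}\},\\
V_j&=\{o:\mathrm{grp}(o)\ge j,\ P_{j-1}(o)\le e^3Q_{j-1}(o)\}.
\end{aligned}
$$

Both sets are determined by $\mathcal F_{j-1}$. Let

$$
Z_j=1+(\eta^{-1}-1)p_{<j}\in[1,2],\qquad
\nu_j=\frac{\eta^{-1}M\mathbf 1_{O_j}+P_j\mathbf 1_{V_j}}{Z_j}.
$$

The measure $\nu_j$ gives each context mass at most $1/N$. Complete it by setting

$$
D_j(x,a)=\nu_j(x,a)+\theta_j(x)Q_{j-1}(x,a),\qquad \theta_j(x)=1-N\sum_a\nu_j(x,a).
$$

Then $D_j$ is a probability law with context marginal $\mu$, so it is a valid expert.

### D.2 Step 1: Robustness Forces the Learner to Fit New Data

**Lemma D.1.** *For every $j\in[K]$, we have $\mathbb EF_j(Q_j)\le2\eta g$.*

**Proof.** Let $y_j=P_j(\{o:P_j(o)>e^3Q_j(o)\})$. We show by induction that $\mathbb Ey_j\le\eta p_j$.

On the event defining $y_j$, we have $\widehat Q_j<P_j/4$. Hence $y_j\le4D_{\mathsf H}^2(P_j,\widehat Q_j)$. The triangle inequality and (15) give

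$$
\mathbb Ey_j\le16C\,\mathbb ED_{\mathsf H}^2(P_j,D_j)+8/H.
\tag{17}
$$

Since $8/H\le4/d\le p_1/g\le\eta p_j/2$, the case $j=1$ follows.

For $j\ge2$, we have $\min\{P_j,D_j\}\ge P_j\mathbf 1_{V_j}/Z_j$. Thus

$$
\begin{aligned}
\tfrac12D_{\mathsf H}^2(P_j,D_j)
&\le1-\frac{P_j(V_j)}{Z_j}\le Z_j-P_j(V_j)\\
&=\frac{p_{<j}}\eta+P_j\big(\mathrm{grp}\ge j,\ P_{j-1}>e^3Q_{j-1}\big).
\end{aligned}
$$

By (16), the last term has expectation at most $\mathbb Ey_{j-1}\le\eta p_{j-1}$. Substituting into (17) and using (14),

$$
\mathbb Ey_j\le\frac{160C}{\eta R}p_j+\frac{\eta p_j}2\le\eta p_j.
$$

Finally, $F_j(Q_j)\le3+\Lambda_jy_j$. Hence $\mathbb EF_j(Q_j)\le3+\eta g\le2\eta g$. ∎

### D.3 Step 2: The Log-Loss Forces the Learner to Keep Old Data

**Lemma D.2.** *For $2\le j\le K$,*

$$
\mathbb E\sum_{i<j}F_i(Q_j)\le\mathbb E\sum_{i<j}F_i(Q_{j-1})+4\eta g.
$$

**Proof.** Condition on $\mathcal F_{j-1}$ and $\sigma^j$. We first bound the loss of the competitor $Q_{j-1}$.

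Apply the log-sum inequality to the definition of $D_j$, splitting $Q_{j-1}$ with weights $1-\theta_j$ and $\theta_j$. Since $t\log(1/t)\le1$,

$$
D_{\mathsf{KL}}(D_j\|Q_{j-1})\le1+\sum_o\nu_j(o)\log\frac{\nu_j(o)}{Q_{j-1}(o)}.
$$

On $O_j$, the logarithm is at most $\log(1/\eta)+\mathrm{def}(Q_{j-1},o)$. On $V_j$, it is at most $3+\log_+(P_j/P_{j-1})$. Note that $3\le\log(1/\eta)$.

The KL divergence between signs with means $t$ and $t'$ is at most their $\chi^2$-divergence, $(t-t')^2/(1-t'^2)$. Also, $\sum_oP_j\log_+(P_{j-1}/P_j)\le1$. Using $p_idb_i^2=g$, we obtain

$$
\sum_{o:\,\mathrm{grp}(o)\ge j}P_j\log_+\frac{P_j}{P_{j-1}}
\le1+\sum_{i\ge j}p_id\,\frac{(1+\eta)^2\eta^{2(i-j)}b_i^2}{1-\eta^2}
\le1+\frac g{(1-\eta)^2}.
$$

Because $\eta\le1/100$ and $g=\eta^{-2}$, these bounds imply

$$
D_{\mathsf{KL}}(D_j\|Q_{j-1})+5\le\sum_{o\in O_j}\nu_j(o)\,\mathrm{def}(Q_{j-1},o)+2g.
$$

On $O_j$, we have $D_j\ge\nu_j\ge M$. Lemma D.4 below therefore applies to $f_Q=\mathbf 1_{O_j}\mathrm{def}(Q,\cdot)$, with competitor $Q_{j-1}$. It gives

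$$
\mathbb E\sum_{o\in O_j}\nu_j(o)\,\mathrm{def}(Q_j,o)\le\sum_{o\in O_j}\nu_j(o)\,\mathrm{def}(Q_{j-1},o)+2g.
$$

Multiply by $\eta Z_j\le2\eta$, which turns $\nu_j$ into $M$ on $O_j$. On the rest of the groups $i<j$, the deficit of $Q_{j-1}$ already equals its maximum $\Lambda_i$, so it cannot increase. Adding the two parts proves the lemma. ∎

Summing Lemmas D.1 and D.2 over the stages gives

$$
\mathbb E\sum_{i=1}^KF_i(Q_K)\le6\eta gK.
\tag{18}
$$

### D.4 Step 3: From Prediction to Stored Information

Write $\mathsf{Ent}$ for Shannon entropy and $\mathsf I$ for mutual information. The KL divergence of a sign with mean $t$ from a uniform sign is

$$
\varphi(t)=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)}.
$$

In particular, $\varphi(1)=\log2$, $\varphi(t)\ge t^2/2$, and $\varphi(tt')\le t^2\varphi(t')$ for $|t|,|t'|\le1$.

For $i\in[K]$ and $x\in[N]$, draw a fresh trajectory $o$ from $M$ conditioned on context $x$ and group $i$. Define $\xi_{i,x}=\mathbb E[\mathrm{def}(Q_K,o)]/\Lambda_i$, where the expectation includes all the stages. By (18), the average of $\xi_{i,x}$ over $(i,x)$ is at most $6\eta$.

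**Lemma D.3.** *For every $i$ and $x$, the row $\sigma^i_x\in\{\pm1\}^d$ satisfies*

$$
\mathsf{Ent}(\sigma^i_x\mid Q_K)\le d\sqrt{2(\xi_{i,x}+2\eta)}.
$$

**Proof.** Drop the indices from $\sigma^i_x$, $b_i$, $\Lambda_i$, $p_i$, $\xi_{i,x}$ and $Q_K$. Write the fresh sequence as $a=(u,z)$. The prefix $u$ is uniform on its group and independent of everything else. The vector $\sigma$ is uniform, and $z$ is obtained from it by independent sign flips.

*The model carries information about $z$.* Put

$$
\ell=2^HQ(a\mid x),\qquad X=\log\big(2^HM(a\mid x)\big)=\sum_{h=1}^d\log(1+b\sigma_hz_h).
$$

We have

$$
\log_+\ell\ge\min\{X,\Lambda\}-\mathrm{def}(Q,o).
$$

Indeed, if the deficit is below $\Lambda$, then $\log\ell\ge X-\mathrm{def}(Q,o)$. Otherwise, the right side is nonpositive.

The variable $X$ has mean $d\varphi(b)\le\Lambda$ and variance at most $d\operatorname{artanh}^2(b)\le2\Lambda$. Hence $\mathbb E\min\{X,\Lambda\}\ge d\varphi(b)-\sqrt{2\Lambda}$.

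Under the product of the marginals of $Q$ and $a$, the sequence $a$ is uniform on a set of size $p2^H$. So $\ell$ has mean at most $1/p$ under that law. The variational formula for KL divergence, with test function $\log_+\ell$, gives

$$
\begin{aligned}
\mathsf I(Q;z)=\mathsf I(Q;a)
&\ge d\varphi(b)-\sqrt{2\Lambda}-\xi\Lambda-\log(1+1/p)\\
&\ge d\varphi(b)-(\xi+2\eta)\Lambda.
\end{aligned}
\tag{19}
$$

The last step uses $\Lambda\ge\eta^{-2}$ and $1/p=\eta^2\Lambda$.

*This much information nearly determines $\sigma$.* Let $t_h=\mathbb E[\sigma_h\mid Q,\sigma_{<h}]$. The coordinates of $z$ are independent and uniform, and $z_{<h}$ is a noisy copy of $\sigma_{<h}$. The chain rule and data processing yield

$$
\mathsf I(Q;z)=\sum_h\mathsf I(Q,z_{<h};z_h)
\le\sum_h\mathsf I(Q,\sigma_{<h};z_h)
=\sum_h\mathbb E\varphi(bt_h)\le\varphi(b)\sum_h\mathbb Et_h^2.
$$

Compare this with (19). Since $\Lambda=db^2\le2d\varphi(b)$,

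$$
\frac1d\sum_h\mathbb E[1-t_h^2]\le2(\xi+2\eta).
$$

By Jensen's inequality, a sign with mean $t$ has entropy at most

$$
2\log\Big(\sqrt{\tfrac{1+t}2}+\sqrt{\tfrac{1-t}2}\Big)=\log\big(1+\sqrt{1-t^2}\big)\le\sqrt{1-t^2}.
$$

Thus $\mathsf{Ent}(\sigma\mid Q)\le\sum_h\mathbb E\sqrt{1-t_h^2}$. Concavity of the square root finishes the proof. ∎

### D.5 Putting Everything Together

Subadditivity of entropy, Lemma D.3 and concavity give

$$
\mathsf{Ent}(\sigma^1,\dots,\sigma^K\mid Q_K)\le KNd\sqrt{2(6\eta+2\eta)}=4\sqrt\eta\,KNd.
$$

By construction of the sign vectors,

$$
\mathsf{Ent}(\sigma^1,\dots,\sigma^K)\ge KNd\big(\log2-\varphi(\eta)\big)\ge(1-\eta^2)KNd\log2.
$$

Since $Q_K$ takes values in $\mathcal C$,

$$
\log|\mathcal C|\ge\mathsf I(Q_K;\sigma^1,\dots,\sigma^K)\ge(1-6\sqrt\eta)KNd\log2.
$$

By (14), $\log|\Pi|=Nd\log2+\log K\le(1+\sqrt\eta)Nd\log2$. Therefore

$$
\log\mathcal N(\mathcal Q)\ge(1-7\sqrt\eta)K\log|\Pi|>(1-\gamma)(k+1)\log|\Pi|.
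$$

This contradicts the size assumption, so (15) fails for some expert. ∎

### D.6 Supporting Lemma

The following bound needs no lower bound on the densities in $\mathcal Q$.

**Lemma D.4.** *Let $\mathcal C$ be a cover of $\mathcal Q$, and let $n\ge H^2\log|\mathcal C|$. Run a log-loss learner on $n$ samples from $D$, and let $\bar Q\in\mathcal C$ satisfy $\widehat Q\le e\bar Q$. Suppose that fixed functions $(f_Q)_{Q\in\mathcal C}$ satisfy $0\le f_Q\le\min\{H,\log_+(D/Q)\}$ on the support of $D$. Then, for every $Q_0\in\mathcal Q$,*

$$
\mathbb E\sum_oD(o)f_{\bar Q}(o)\le D_{\mathsf{KL}}(D\|Q_0)+5.
$$

**Proof.** We may assume that the divergence is finite. Definitions 2.1 and 2.2 give $\widehat{\mathbb E}\log(D/\bar Q)\le\widehat{\mathbb E}\log(D/Q_0)+2$. Hence

$$
\mathbb E_Df_{\bar Q}\le\widehat{\mathbb E}\log\frac D{Q_0}+2
+\max_{Q\in\mathcal C}\widehat{\mathbb E}\log_+\frac QD
+\max_{Q\in\mathcal C}\big(\mathbb E_Df_Q-\widehat{\mathbb E}f_Q\big).
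$$

The first term has expectation $D_{\mathsf{KL}}(D\|Q_0)$. Since $\mathbb E_De^{\log_+(Q/D)}\le2$, the first maximum has expectation at most $\frac1n\log(2^n|\mathcal C|)\le2$. By Hoeffding's maximal inequality, the second has expectation at most $H\sqrt{\log|\mathcal C|/(2n)}\le1$. ∎
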